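\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof-sketch}{\begin{proof}[Proof Sketch]}{\end{proof}}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Purest Quantum State Identification with a Shared Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy quantum devices are often compared by asking all of them to prepare the same state. We ask whether this makes the purest output easier to find when that state is unknown and there is no quantum memory. For $K$ unrelated states of dimension $d$ with purity gap $\Delta$, about $K\sqrt d/\Delta+K/\Delta^2$ copies are known to be necessary. For depolarized versions of one pure state, with visibilities bounded away from $0$ and $1$, we show that the optimal number is
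\[
\Theta\big(\sqrt{Kd}/\Delta+K/\Delta^2\big).
\]
Coherent measurements therefore lose their advantage once $K\gtrsim d\Delta^2$. With unequal gaps, the dimension-dependent cost is governed by the $\ell_2$ norm of the inverse gaps in place of their $\ell_1$ norm. Our algorithm lets the devices calibrate one another, and it also handles mixed targets and local noise. The lower bound holds for all adaptive single-copy measurements. It comes from an optimal transport coupling of the hidden target under two hypotheses. Up to logarithmic factors, we also determine the error exponent, and the copy complexity at arbitrarily small visibility.
\end{abstract}

\section{Introduction}

Present quantum hardware is noisy, and the amount of noise varies between processors, compilations and calibration settings. Selecting the best of several candidates is therefore a routine task. Purity is a convenient criterion, because it can be measured without a classical description of the intended output. Yu, Chen, Wu, Xie and Li \cite{Yu} formalized the task as \emph{purest quantum state identification} (PQSI): given a budget of $N$ copies, find the purest of $K$ unknown states of dimension $d=2^n$.

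Without quantum memory, PQSI is expensive. Let $\Delta_i$ be the amount by which the purity of state $i$ falls short of the best. Li, Liu, Tian, Qin and Lui \cite{Li} showed that the worst-case cost of single-copy measurements is, up to logarithms,
\begin{equation}\label{eq:unrelated}
\sqrt d\,\sum_i\Delta_i^{-1}+\sum_i\Delta_i^{-2}.
\end{equation}
Each state pays separately for the dimension, and nothing is gained over estimating the purities one at a time.

The hard instances behind \eqref{eq:unrelated} consist of unrelated states. In a benchmark, however, all candidates usually run the same circuit. Its output may be too complicated to compute, but a measurement on one device now says something about where to look in all the others. \emph{How much is a shared but unknown target worth?} We answer this question with the following contributions.

\textbf{Problem Model.} Our basic model is white noise acting on a common pure state.

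\begin{problem}[Shared-target PQSI with incoherent measurement]\label{prob}
Device $k\in[K]$ prepares
\[
\rho_k=\alpha_k\,\psi\psi^\dagger+(1-\alpha_k)I/d .
\]
The unit vector $\psi\in\mathbb C^d$ and the visibilities $\alpha_k\in[0,1]$ are unknown. In each of $N$ rounds, the learner picks a device and measures one fresh copy with an arbitrary POVM. Both choices may depend on earlier outcomes. The learner must then name the device with the purest output, and $e_N$ denotes the probability that it is wrong.
\end{problem}

With $\psi$ Haar random, this is the ensemble used in \cite[Section 5]{Yu} to prove a lower bound for fixed two-outcome POVMs. To our knowledge, its complexity under general measurements has not been studied. In the analysis we label the best device $1$, and put
\[
\Delta=\min_{i\ge2}\Delta_i,\qquad H=\sum_{i\ge2}\Delta_i^{-2},\qquad \bar\alpha=\frac1K\sum_k\alpha_k .
\]

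\textbf{Algorithms.} We spend half of the budget on randomly chosen devices and use the outcomes to build one two-outcome test. The other half applies this test to the individual devices. The cost of calibration is thus paid only once.

\begin{theorem}[Informal version of Theorem \ref{thm:upper}]
If $\bar\alpha=\Omega(\alpha_1)$, an incoherent algorithm that knows neither the target nor the gaps achieves
\[
e_N\le O(\log K)\exp\left(-\Omega\left(\frac{N}{H\log K}\min\Big\{1,\frac Nd\Big\}\right)\right).
\]
In particular, $\widetilde O(\sqrt{dH}+H)$ copies suffice.
\end{theorem}

Compared with \eqref{eq:unrelated}, the $\ell_1$ norm of the inverse gaps has become an $\ell_2$ norm, a saving of up to $\sqrt K$. The guarantee extends to mixed targets and to noise such as local depolarization or dephasing (Lemma \ref{lem:aligned}). The condition on $\bar\alpha$ cannot simply be dropped (Proposition \ref{prop:dead}).

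\textbf{Lower Bound.} No adaptive strategy extracts substantially more from the shared target.

\begin{theorem}[Informal version of Theorem \ref{thm:lower} and Corollary \ref{cor:minimax}]
Suppose $\alpha_1$ is bounded away from $0$ and $1$. In the worst case, every incoherent algorithm needs $\Omega(\sqrt{dH}+H)$ copies and has
\[
e_N\ge\frac14\exp\left(-O\left(\frac NH\min\Big\{1,\frac{N\log d}{d}\Big\}\right)\right).
\]
For visibilities in $[1/4,3/4]$ and gap $\Delta$, the optimal budget is $\Theta(\sqrt{Kd}/\Delta+K/\Delta^2)$.
\end{theorem}

Coherent measurements need $\Theta(K/\Delta^2)$ copies on the same instances. Their advantage is therefore a factor $\Theta(1+\Delta\sqrt{d/K})$, which shrinks as candidates are added.

Large circuits often have very small visibility, so we treat that regime too.

\begin{theorem}[Informal version of Corollary \ref{cor:weak} and Theorem \ref{thm:weak}]
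Suppose only that $\alpha_1$ is bounded away from $1$ and that $\bar\alpha=\Omega(\alpha_1)$. Up to logarithmic factors, the optimal budget for constant error is
\begin{equation}\label{eq:full}
\min\Big\{\sqrt{dH},\ \frac d{\alpha_1^2}\Big\}+\Big(\alpha_1+\frac1d\Big)\alpha_1^2H .
\end{equation}
\end{theorem}

For $\alpha_1\ge1/d$, this has a plateau. Throughout $d/\alpha_1^4\le H\le d/\alpha_1^5$, the cost is $d/\alpha_1^2$, and the best strategy is to learn the target itself.

\paragraph{Structure of the paper.} Section \ref{sec:related} discusses earlier work and Section \ref{sec:prelim} fixes notation. Sections \ref{sec:alg} and \ref{sec:lower} contain the algorithm and the lower bounds. Section \ref{sec:coherent} compares them with coherent measurement, and Section \ref{sec:conclusion} lists open questions. Every proof sketch is completed in the appendices.

\section{Related Work}\label{sec:related}

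\paragraph{Quantum learning and testing.} Single-copy purity testing needs $\Omega(\sqrt d)$ copies \cite{CCHL}, and $O(\sqrt d/\varepsilon+1/\varepsilon^2)$ copies estimate purity to accuracy $\varepsilon$ \cite{ALL}. After partial results in \cite{Gong}, the matching adaptive lower bound was proved in \cite{Li}, together with \eqref{eq:unrelated}. An upper bound of the form \eqref{eq:unrelated} also appears in \cite{Senge}.

The work \cite{Li} is the closest to ours. It uses the states of Problem \ref{prob}, but with an independent target for each device, so that all devices except one can be simulated. Its main tool is a Fisher information bound for a single source, obtained by integration by parts on the sphere. In our problem the other devices carry information about the hidden vector, and we must quantify how much it helps. We also need relative entropy, in order to reach exponentially small errors.

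Using a reference device is an established idea. Manole et al.\ \cite{Manole} estimate error rates in random circuit sampling with the help of bitstrings from a trusted device. They find that the product of the two sample sizes must be of order $d$. Their measurement basis is fixed, whereas we allow every adaptive POVM and have no trusted device.

Our test operator is a shifted version of the filter that Liu \cite{Liu} builds from copies of one state to estimate its moments. Lee and Wadhwa \cite{LW} use a related two-stage purity estimator. The proof of Lemma \ref{lem:weak} alternates a posterior covariance bound with matrix concentration, as is also done in \cite{Liu}.

\paragraph{Classical best arm identification.} Our elimination schedule mixes those of Sequential Halving \cite{KKS} and Median Elimination \cite{EMM}. The reduction in Section \ref{sec:reduction} is the usual change of measure on a rarely sampled arm; see \cite{KCG}. The difference from a classical bandit is that the information in one sample grows with the number of samples taken from the other arms.

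\paragraph{Coupling methods.} Revealing a rotation-invariant object one projection at a time is a standard device; see \cite{Bolt}. So is bounding relative entropy through an auxiliary coupled process; see \cite{AC}. We combine these two ideas with a transport inequality of Peyre \cite{Peyre}.

\section{Preliminaries and Notations}\label{sec:prelim}

We assume that $d,K,N\ge2$ and that the purest state is unique. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. The letters $c,C$ denote positive constants that may change from line to line. They are universal in the upper bounds. In the lower bounds they may depend on a fixed parameter $\kappa$. Table \ref{tab} collects the main symbols.

\begin{table}[ht]
\centering
\caption{Main notation}\label{tab}
\begin{tabular}{c|l}
\hline
$\Delta_i,\ \Delta,\ H$ & $\Tr\rho_1^2-\Tr\rho_i^2$, the smallest gap, and $\sum_{i\ge2}\Delta_i^{-2}$\\
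$\bar\rho$ & the average state $K^{-1}\sum_k\rho_k$\\
$a$ & $\|\rho_1-I/d\|_2$, so that $\Delta_i\le a^2\le1$\\
$R$ & $\lceil\log_2K\rceil$\\
$\KL,\ \TV$ & relative entropy and total variation distance\\
\hline
\end{tabular}
\end{table}

\paragraph{Quantum State.} Since $\|\rho-I/d\|_2^2=\Tr\rho^2-1/d$, every $\rho_k$ and also $\bar\rho$ lie within Hilbert--Schmidt distance $a$ of $I/d$. In Problem \ref{prob} we have $a\le\alpha_1$ and $\Delta_i=(1-1/d)(\alpha_1^2-\alpha_i^2)$. Hence
\begin{equation}\label{eq:gaps}
\tfrac12\alpha_1(\alpha_1-\alpha_i)\le\Delta_i\le2\alpha_1(\alpha_1-\alpha_i).
\end{equation}

\paragraph{Quantum Measurement.} Every POVM is a rank-one POVM followed by classical randomization. A rank-one POVM is described by a probability measure $\mu$ on unit vectors with
\begin{equation}\label{eq:povm}
\int uu^\dagger\,d\mu(u)=I/d .
\end{equation}
On the state $\rho$, its outcome $u$ has density $d\,u^\dagger\rho u$ with respect to $\mu$. The \emph{uniform POVM} is the one for which $\mu$ is Haar measure. Its outcome satisfies $\E\,uu^\dagger=(I+\rho)/(d+1)$. The \emph{record} of an algorithm consists of its random seed and all its outcomes.

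\section{Algorithm for shared-target PQSI with incoherent measurement}\label{sec:alg}

The algorithm ranks the devices by their overlap with $\bar\rho$. It succeeds whenever this overlap reflects the purity gaps.

\begin{definition}
For $0<\kappa\le1$, the states $\rho_1,\dots,\rho_K$ are \emph{$\kappa$-aligned} if $\Tr((\rho_1-\rho_i)\bar\rho)\ge\kappa\Delta_i$ for all $i\ge2$.
\end{definition}

\begin{lemma}\label{lem:aligned}
Let $\sigma$ be any state, pure or mixed.
\begin{enumerate}
\item The states $\rho_k=\alpha_k\sigma+(1-\alpha_k)I/d$ are aligned with $\kappa=\bar\alpha/(2\alpha_1)$.
\item Let $e^{-t\mathcal L}$ be a semigroup of channels, with $\mathcal L$ self-adjoint and positive semidefinite for the Hilbert--Schmidt inner product. The states $\rho_k=e^{-t_k\mathcal L}(\sigma)$ are aligned with $\kappa=\frac12e^{-\|\mathcal L\|(\bar t-t_1)}$, where $\bar t$ is the mean of the $t_k$.
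\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:aligned}. For local depolarizing noise, $\|\mathcal L\|=n$. So $\kappa$ is a constant when the average device suffers $O(1)$ more single-qubit errors than the best one. Neither $\sigma$ nor $\mathcal L$ has to be known.

\begin{algorithm}[ht]
\caption{Pooled calibration followed by halving}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} access to $K$ devices and a budget $N$. Set $M=\lfloor N/2\rfloor$ and $S_1=[K]$.
\FOR{$s=1,\dots,M$}
\STATE Apply the uniform POVM to a copy from a uniformly random device, obtaining $u_s$.
\ENDFOR
\STATE Let $W=\sum_su_su_s^\dagger$, with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$.
\STATE Let $E=(W-\lambda_{\min}I)/(\lambda_{\max}-\lambda_{\min})$, or $E=0$ if $W$ is scalar.
\FOR{$r=1,\dots,R$}
\STATE Set $w_r=\frac1{2R}+\frac1{2r(r+1)}$.
\STATE Measure $\lfloor w_rM/|S_r|\rfloor$ fresh copies from each device in $S_r$ with $\{E,I-E\}$.
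\STATE Let $S_{r+1}$ consist of the $\lceil|S_r|/2\rceil$ devices with the most outcomes $E$ in this round.
\ENDFOR
\STATE Output the device in $S_{R+1}$.
\end{algorithmic}
\end{algorithm}

Since $\sum_rw_r\le1$, Algorithm \ref{alg} stays within its budget. Its second stage uses one fixed two-outcome POVM. It escapes the lower bound of \cite{Yu} for such POVMs because $E$ is built from data.

\begin{theorem}\label{thm:upper}
Let $J=\min\{N/d,\,a^{-2}\}$. On $\kappa$-aligned states, Algorithm \ref{alg} satisfies
\[
e_N\le C\min\left\{R\exp\Big(-\frac{c\kappa^2NJ}{HR}\Big),\ \exp\Big(-\frac{c\kappa^2NJ\Delta^2}{K}\Big)\right\}.
\]
\end{theorem}

\begin{proof-sketch}
For $M\le d$, the matrix $W$ has bounded norm. The test then accepts with probability of order $M/d$, and the acceptance probabilities of devices $1$ and $i$ differ by at least order $\kappa\Delta_iM/d$. One copy therefore carries information of order $\kappa^2\Delta_i^2M/d$. Here $M$ is the size of the whole calibration sample, however many devices contributed to it. What remains is a Bernoulli bandit. See Appendix \ref{app:upper}.
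\end{proof-sketch}

When the budget is large enough to learn the target, a sharper test is available.

\begin{proposition}\label{prop:eig}
In Problem \ref{prob}, let $N\ge Cd/\bar\alpha^2$, and replace $E$ by the projector onto a top eigenvector of $W$. Then
\[
e_N\le2e^{-c\bar\alpha^2N}+CR\exp\left(-\frac{cN}{(\alpha_1+1/d)\alpha_1^2HR}\right).
\]
\end{proposition}

This is also proved in Appendix \ref{app:upper}.

\begin{corollary}\label{cor:weak}
In Problem \ref{prob} with $\bar\alpha\ge\kappa\alpha_1$, one of the two tests gives $e_N<1/4$ with a budget of $O_\kappa(R\log(2R))$ times \eqref{eq:full}.
\end{corollary}

\begin{proof}
If $\sqrt{dH}\le d/\alpha_1^2$, then $a^2H\le\sqrt{dH}$, and Theorem \ref{thm:upper} applies by Lemma \ref{lem:aligned}. Otherwise use Proposition \ref{prop:eig}.
\end{proof}

\section{Lower bound for shared-target PQSI with incoherent measurement}\label{sec:lower}

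Fix $0<\kappa\le1/2$ and a profile $\alpha$ with $0\le\alpha_i<\alpha_1\le1-\kappa$ for all $i\ge2$. Let $\alpha^{(i)}$ be the profile obtained by raising $\alpha_i$ to $\alpha_1+\kappa(\alpha_1-\alpha_i)$, which makes device $i$ the best.

These neighbouring profiles are no harder than $\alpha$, up to constants. Their values of $H$ are at most $H/\kappa^2$, their gaps are at least $\kappa\Delta$, and their mean visibilities are at least $\bar\alpha$. Their visibilities are at most $\min\{2\alpha_1,1-\kappa^2\}$.

In this section, $\psi$ is Haar random and $e_N$ is the largest error probability over $\alpha,\alpha^{(2)},\dots,\alpha^{(K)}$. A lower bound on this quantity also holds for some fixed target. The quantities $\Delta_i$ and $H$ always refer to $\alpha$.

\subsection{Problem reduction}\label{sec:reduction}

\begin{lemma}\label{lem:reduction}
For every algorithm there are a device $i\ge2$, an integer $m\le N$, and an algorithm that uses $N$ copies but never takes more than $m$ from device $i$, with the following properties. Let $P,P'$ be the laws of its record under $\alpha$ and $\alpha'=\alpha^{(i)}$, and let $\delta=\alpha_i'-\alpha_i$. Then
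\begin{equation}\label{eq:cap}
m\delta^2\le\frac{256N}{\alpha_1^2H}.
\end{equation}
Moreover, the original algorithm has $e_N\ge\frac14e^{-2\KL(P\|P')}$, and $e_N\ge\frac14$ if $\TV(P,P')\le\frac14$.
\end{lemma}

\begin{proof-sketch}
Some device $i$ is sampled at most $N/(H\Delta_i^2)$ times on average. Abort the algorithm when it asks for sixteen times as many copies of that device. See Appendix \ref{app:reduction}.
\end{proof-sketch}

\subsection{Testing the visibility of one device}

We give three bounds on the laws $P,P'$ of Lemma \ref{lem:reduction}. The first holds even if the learner is told the target.

\begin{lemma}\label{lem:known}
$\KL(P\|P')\le Cm\delta^2/(\alpha_1+1/d)$.
\end{lemma}

\begin{proof}
Fix $\psi$. A copy from device $i$ can be prepared by tossing a coin of bias $q=\alpha_i+(1-\alpha_i)/d$ and then emitting $\psi\psi^\dagger$ or $(I-\psi\psi^\dagger)/(d-1)$. Under $\alpha'$, the bias $q'$ satisfies $|q-q'|\le\delta$, $q'\ge\max\{\alpha_1,1/d\}$ and $1-q'\ge\kappa^2/2$. The record is a randomized function of $m$ tosses, each of relative entropy at most $(q-q')^2/(q'(1-q'))$. Finally, average over $\psi$ using convexity.
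\end{proof}

The next bound is the main one. Not knowing the target costs a factor $N/d$, however the $N$ measurements are chosen and distributed among the devices.

\begin{lemma}\label{lem:coupling}
Let $\Gamma=\dfrac{m\delta^2}{\alpha_1}\cdot\dfrac Nd$. Then $\TV(P,P')\le C\Gamma^{1/3}$ and $\KL(P\|P')\le C\Gamma\log d$.
\end{lemma}

\begin{proof-sketch}
Given its projection $v$ onto the span of the outcomes so far, the rest of $\psi$ is uniformly distributed. We cannot simply reveal $v$ to the learner, because its law depends too strongly on $\alpha$. Instead we build two projections $v,v'$, one for each hypothesis, along the same outcomes. Each new pair of coordinates is drawn from an optimal coupling. This step is identical under both hypotheses, so it contributes no relative entropy. A transport inequality gives $\E|v-v'|^2=O(m\delta^2/(\alpha_1d))$, and the two hypotheses therefore predict nearly the same next outcome. See Appendix \ref{app:coupling}.
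\end{proof-sketch}

At small visibility, Lemma \ref{lem:coupling} loses powers of $\alpha_1$. The third bound recovers them.

\begin{lemma}\label{lem:weak}
Let $\ell=\log(2dN)$. There is a constant $c_0>0$ such that, if $\alpha_1^2\ell^2(1+N/d)\le c_0$, then
\[
\TV(P,P')\le\tfrac18+C\ell\alpha_1\delta\sqrt{mN/d}.
\]
\end{lemma}

\begin{proof-sketch}
On typical histories, the posterior of $\psi$ is very close to a measure with Poincar\'e constant $O(1/d)$. This bounds how fast the posterior mean of $\psi\psi^\dagger$ changes with the visibilities. See Appendix \ref{app:weak}.
\end{proof-sketch}

\subsection{Error probability lower bound}

\begin{theorem}\label{thm:lower}
Let $\kappa\le\alpha_1\le1-\kappa$. Every adaptive incoherent algorithm satisfies
\[
e_N\ge\frac14\exp\left(-\frac{CN}{H}\min\Big\{1,\frac{N\log d}{d}\Big\}\right).
\]
Moreover, $e_N\ge1/4$ whenever $N\le c(\sqrt{dH}+H)$.
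\end{theorem}

\begin{proof}
By \eqref{eq:cap} and Lemma \ref{lem:known}, we have $\KL(P\|P')\le CN/H$ and $\Gamma\le CN^2/(dH)$. Lemmas \ref{lem:reduction} and \ref{lem:coupling} give the first claim. For the second, either $N\le2cH$ or $N\le2c\sqrt{dH}$. For small $c$ we get $\TV(P,P')\le1/4$, by Pinsker's inequality in the first case and by Lemma \ref{lem:coupling} in the second.
\end{proof}

\begin{corollary}\label{cor:minimax}
Let $0<\Delta\le1/64$, and consider all instances of Problem \ref{prob} with visibilities in $[1/4,3/4]$ and gap at least $\Delta$. The smallest budget that allows error below $1/4$ on all of them is $\Theta(\sqrt{Kd}/\Delta+K/\Delta^2)$.
\end{corollary}

\begin{proof}
These instances are $\frac16$-aligned, so the upper bound follows from the second bound of Theorem \ref{thm:upper}. For the lower bound, take $\kappa=1/4$, $\alpha_1=1/2$ and $\alpha_i=1/2-16\Delta$ for $i\ge2$. By \eqref{eq:gaps}, $4\Delta\le\Delta_i\le16\Delta$. Thus $\alpha$ and its neighbours belong to the class, and $H\ge cK/\Delta^2$. Apply Theorem \ref{thm:lower}.
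\end{proof}

\begin{theorem}\label{thm:weak}
Let $0<\alpha_1\le1-\kappa$. Every adaptive incoherent algorithm has $e_N\ge1/4$ if
\[
N\log^2(2dN)\le c\min\{\sqrt{dH},\,d/\alpha_1^2\}\qquad\text{or}\qquad N\le c(\alpha_1+1/d)\alpha_1^2H .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:reduction}, it suffices to show $\TV(P,P')\le1/4$. Under the second condition, this follows from \eqref{eq:cap}, Lemma \ref{lem:known} and Pinsker's inequality.

Assume the first condition. If $\alpha_1^2\ell^2\le c_0/2$, then Lemma \ref{lem:weak} applies and gives $\TV(P,P')\le\frac18+C\ell N/\sqrt{dH}\le\frac14$. Otherwise $\alpha_1^{-1}\le C\ell$. Then $\Gamma\le C\ell^3N^2/(dH)\le Cc^2$, and Lemma \ref{lem:coupling} applies.
\end{proof}

Finally, pooling cannot help if the other devices retain no trace of the target.

\begin{proposition}\label{prop:dead}
Suppose that one unknown device has positive visibility and the others have visibility $0$. If $N\le K\sqrt d/10$, every incoherent algorithm has worst-case error above $1/4$.
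\end{proposition}

The short proof is in Appendix \ref{app:reduction}.

\section{Shared-target PQSI with coherent measurement}\label{sec:coherent}

Now allow joint measurements on any number of copies from any devices. At constant visibility, the shared target then brings no saving.

\begin{theorem}
On the class of Corollary \ref{cor:minimax}, the optimal coherent budget is $\Theta(K/\Delta^2)$. The ratio of the incoherent budget to the coherent one is therefore $\Theta(1+\Delta\sqrt{d/K})$.
\end{theorem}

\begin{proof}
As in \cite{Yu}, the SWAP test turns two copies of $\rho_k$ into a coin of bias $(1+\Tr\rho_k^2)/2$. Lemma \ref{lem:halving} with $\gamma=1/4$ gives the upper bound. The proofs of Lemmas \ref{lem:reduction} and \ref{lem:known} do not use incoherence. Applied to the profile in Corollary \ref{cor:minimax}, they give the lower bound.
\end{proof}

For unrelated states, the corresponding ratio is $\widetilde\Theta(1+\Delta\sqrt d)$ for every $K$ \cite{Li}. With a shared target, it is bounded exactly when $K=\Omega(d\Delta^2)$. For a sense of scale, $d\Delta^2$ is about $100$ for twenty qubits and $\Delta=0.01$.

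\section{Conclusion and Outlook}\label{sec:conclusion}

Devices that aim at the same unknown state can serve as references for one another. This lowers the dimension-dependent cost of PQSI from $\sqrt d\sum_i\Delta_i^{-1}$ to $\sqrt d\,(\sum_i\Delta_i^{-2})^{1/2}$. At constant visibility, no adaptive single-copy strategy does better.

Several questions remain. Our bounds on the error exponent differ by a factor of up to $O(\log d\log K)$. The lower bounds do not cover $\alpha_1\to1$, and we do not determine the complexity when $\bar\alpha\ll\alpha_1$, where a good reference must first be found. Finally, we have counted only copies. It would be useful to obtain the same exponent with efficiently implementable measurements.

\appendix

\section{Auxiliary tools}

\subsection{Concentration inequalities}

\begin{theorem}[Bernstein's inequality, see \cite{Ver}]\label{thm:bern}
If $Y_1,\dots,Y_M$ are independent and $\E e^{|Y_s|/4}\le3$, then for $\tau>0$,
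\[
\mathbb P\Big(\Big|\sum_s(Y_s-\E Y_s)\Big|>C(\sqrt{M\tau}+\tau)\Big)\le2e^{-\tau}.
\]
\end{theorem}

\begin{theorem}[Matrix Freedman inequality \cite{Tropp}]\label{thm:freedman}
Let $Z_t$ be a Hermitian $d\times d$ martingale with $Z_0=0$. Suppose its increments have norm at most $2$ and its predictable quadratic variation has norm at most $\sigma^2$. Then for $\tau>0$,
\[
\mathbb P\Big(\max_t\|Z_t\|>C(\sigma\sqrt\tau+\tau)\Big)\le2de^{-\tau}.
\]
\end{theorem}

\subsection{Measures on the sphere}

The unit sphere of $\mathbb C^d$ has Ricci curvature $2d-2$ and spectral gap $2d-1$. Densities below are taken with respect to its uniform probability measure.

\begin{theorem}[Bakry--\'Emery criterion, see \cite{BGL}]\label{thm:BE}
Let $\pi$ have density proportional to $e^F$, where $F$ is smooth and $\mathrm{Ric}-\mathrm{Hess}\,F\succeq\lambda>0$. Then $\Var_\pi g\le\lambda^{-1}\E_\pi|\nabla g|^2$ for smooth $g$. If $g$ is $1$-Lipschitz, then $\pi(g-\E_\pi g\ge x)\le e^{-\lambda x^2/2}$ for $x\ge0$.
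\end{theorem}

\begin{lemma}\label{lem:transport}
Let $f,f'$ be continuous probability densities on the unit sphere of $\mathbb C^q$, with $\min f'>0$. Their quadratic Wasserstein distance satisfies
\[
\mathcal W_2^2(f,f')\le\frac{4\|f-f'\|_{L^2}^2}{(2q-1)\min f'} .
\]
\end{lemma}

\begin{proof}
Peyre's inequality \cite{Peyre} states that
\[
\mathcal W_2(f,f')\le2\sup\Big\{\int g\,(f-f'):\ \int|\nabla g|^2f'\le1\Big\}.
\]
By the spectral gap, each such $g$ has variance at most $1/((2q-1)\min f')$ under the uniform measure. Apply Cauchy--Schwarz.
\end{proof}

\section{Proofs of the upper bounds}

\subsection{Proof of Lemma \ref{lem:aligned}}\label{app:aligned}

For the first part, put $s=\|\sigma-I/d\|_2^2$. Then $\Tr((\rho_1-\rho_i)\bar\rho)=(\alpha_1-\alpha_i)\bar\alpha s$, while $\Delta_i\le2\alpha_1(\alpha_1-\alpha_i)s$.

For the second part, expand $\sigma$ in the eigenspaces of $\mathcal L$. This gives $\Tr(\rho_j\rho_k)=\sum_\lambda s_\lambda e^{-\lambda(t_j+t_k)}$ with $s_\lambda\ge0$. In particular, $t_1$ is the smallest time. By Jensen's inequality,
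\[
\Tr((\rho_1-\rho_i)\bar\rho)\ge\sum_\lambda s_\lambda(e^{-\lambda t_1}-e^{-\lambda t_i})e^{-\lambda\bar t}.
\]
On the other hand, $\Delta_i\le2\sum_\lambda s_\lambda(e^{-\lambda t_1}-e^{-\lambda t_i})e^{-\lambda t_1}$. Compare the two sums term by term. \qed

\subsection{Proofs of Theorem \ref{thm:upper} and Proposition \ref{prop:eig}}\label{app:upper}

\begin{lemma}\label{lem:halving}
Suppose the acceptance probabilities $q_k$ satisfy $q_i<q_1$ and $(q_1-q_i)^2/q_1\ge\gamma\Delta_i^2$ for all $i\ge2$. Then the halving stage fails with probability at most
\[
C\min\big\{Re^{-c\gamma M/(HR)},\ e^{-c\gamma M\Delta^2/K}\big\}.
\]
\end{lemma}

\begin{proof}
Condition on $S_r$, suppose that $1\in S_r$, and put $s=|S_r|$. After $j$ trials each, device $i$ ties or beats device $1$ with probability at most
\[
\inf_{\lambda\ge0}\exp\big(jq_i(e^\lambda-1)+jq_1(e^{-\lambda}-1)\big)=e^{-j(\sqrt{q_1}-\sqrt{q_i})^2}\le e^{-j\gamma\Delta_i^2/4}.
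\]
Since $j\ge w_rM/s-1$ and $\gamma\Delta_i^2\le1$, this is at most $2e^{-\gamma w_rM\Delta_i^2/(4s)}$.

By the definition of $H$, fewer than $s/4$ devices $i\ge2$ have $\Delta_i^2<s/(4H)$. If device $1$ is eliminated, at least $s/2$ devices tie or beat it. At least $s/4$ of these have $\Delta_i^2\ge\max\{s/(4H),\Delta^2\}$. By Markov's inequality, this happens with probability at most
\[
8\exp\Big(-\gamma w_rM\max\Big\{\frac1{16H},\frac{\Delta^2}{4s}\Big\}\Big).
\]
Summing over $r$ with $w_r\ge1/(2R)$ gives the first bound.

For the second, $s\le2^{2-r}K$ gives $w_r/s\ge2^r/(8r(r+1)K)\ge cr/K$. Now sum over $r$, using
\begin{equation}\label{eq:geom}
\min\Big\{1,\sum_{r\ge1}e^{-rx}\Big\}\le2e^{-x}\qquad(x>0).
\end{equation}
This proves the lemma.
\end{proof}

\paragraph{Concentration of $W$.} The vectors $u_s$ are independent outcomes of the uniform POVM on $\bar\rho$. Hence $\E W=M(I+\bar\rho)/(d+1)$.

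Let $X$ be Hermitian and traceless, with eigenvalues $x_j$ and $\|X\|_2\le1$. Put $Y=d\,u^\dagger Xu$. For a standard complex Gaussian vector $g$ with direction $u$, we have $Y=\E[g^\dagger Xg\mid u]$. Jensen's inequality gives
\[
\E_{\rm Haar}\,e^{\pm Y/2}\le\prod_j(1\mp x_j/2)^{-1}\le e^{1/4}.
\]
The density $d\,u^\dagger\bar\rho u$ has second moment $d(1+\Tr\bar\rho^2)/(d+1)\le2$ under Haar measure. By Cauchy--Schwarz, $\E e^{|Y|/4}\le3$ under the law of $u_s$. Since $\Tr W$ is deterministic, Theorem \ref{thm:bern} gives, for every Hermitian $X$,
\begin{equation}\label{eq:scalar}
\mathbb P\Big(d\,|\Tr(X(W-\E W))|>C\|X\|_2(\sqrt{M\tau}+\tau)\Big)\le2e^{-\tau}.
\end{equation}
Apply this to the projectors onto a $\frac14$-net of the sphere, of size at most $9^{2d}\le e^{5d}$. We obtain
\begin{equation}\label{eq:op}
\mathbb P\Big(d\,\|W-\E W\|>C(\sqrt{M\tau}+\tau)\Big)\le2e^{5d-\tau}.
\end{equation}

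\begin{proof}[Proof of Theorem \ref{thm:upper}]
We use three estimates.
\begin{enumerate}
\item Take $X=\rho_1-\rho_i$ in \eqref{eq:scalar}. Here $\|X\|_2\le2a$, and alignment gives $d\Tr(X\,\E W)\ge\frac23\kappa M\Delta_i$. With $\tau_i=c\kappa^2M\Delta_i^2/a^2\le a^2M$, we get $\Tr(W(\rho_1-\rho_i))\ge\kappa M\Delta_i/(2d)$.
\item Taking $X=\rho_1$ and $\tau=M$ gives $\Tr(W\rho_1)\le CM/d$.
\item Take $\tau=5d+a^2M$ in \eqref{eq:op}. Since $\|\bar\rho-I/d\|\le a$, the spectral width $\Lambda=\lambda_{\max}-\lambda_{\min}$ of $W$ is at most $C(1+\sqrt{M/d}+aM/d)$.
\end{enumerate}
All three hold except with probability $6\sum_{i\ge2}e^{-\tau_i}$. The $j$-th smallest squared gap is at least $j/H$, and $a^{-2}\ge J$. So by \eqref{eq:geom}, the failure probability is at most $Ce^{-c\kappa^2NJ/H}$. As $H\le K/\Delta^2$, this is within both claimed bounds.

Suppose that the three estimates hold. Then $\Lambda>0$ by the first. Put $\theta=M/(d\Lambda)$ and $q_k=\Tr(E\rho_k)$. We have $q_1-q_i\ge\kappa\theta\Delta_i/2$. Also $q_1\le\min\{1,C\theta\}$, because $\lambda_{\min}\ge0$. Therefore
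\[
(q_1-q_i)^2/q_1\ge c\kappa^2\Delta_i^2\max\{\theta,\theta^2\}.
\]
If $M\le d$, then $\theta\ge cM/d$. If $M>d$, then $\theta^2\ge c\min\{M/d,a^{-2}\}$. In both cases Lemma \ref{lem:halving} applies with $\gamma=c\kappa^2J$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:eig}]
Now $\E W$ is a multiple of $I$ plus $\theta\psi\psi^\dagger$, where $\theta=\bar\alpha M/(d+1)$. Take $\tau=5d+c\bar\alpha^2M$ in \eqref{eq:op}. Since $N\ge Cd/\bar\alpha^2$, we get $\|W-\E W\|\le\theta/8$, except with probability $2e^{-c\bar\alpha^2M}$.

A top unit eigenvector $\varphi$ satisfies $\varphi^\dagger W\varphi\ge\psi^\dagger W\psi$, and hence $|\ip\varphi\psi|^2\ge3/4$. It follows that $q_1-q_i\ge(\alpha_1-\alpha_i)/4\ge\Delta_i/(8\alpha_1)$ and $q_1\le\alpha_1+1/d$. Apply Lemma \ref{lem:halving}.
\end{proof}

\section{Proofs of the lower bounds}

\subsection{Proofs of Lemma \ref{lem:reduction} and Proposition \ref{prop:dead}}\label{app:reduction}

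\begin{proof}[Proof of Lemma \ref{lem:reduction}]
Let $N_i$ count the copies taken from device $i$ under $\alpha$. Since $\sum_i\E N_i\le N$, some $i\ge2$ has $\E N_i\le N/(H\Delta_i^2)$. Put $m=\min\{N,\lfloor16N/(H\Delta_i^2)\rfloor\}$. Then $\mathbb P(N_i>m)\le1/16$ by Markov's inequality. By \eqref{eq:gaps}, $\delta\le4\Delta_i/\alpha_1$, which gives \eqref{eq:cap}.

Modify the algorithm so that it aborts instead of taking more than $m$ copies from device $i$. Any unused budget is spent on dummy measurements of device $1$. Let $F$ be the event that it does not abort and outputs $1$.

We may assume $e_N<1/4$. Then $P(F)\ge11/16$ and $P'(F)\le e_N$, so $\TV(P,P')>1/4$. By data processing,
\[
\KL(P\|P')\ge P(F)\log\frac1{P'(F)}-\log2\ge\frac12\log\frac1{4e_N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dead}]
For unit vectors $u_1,\dots,u_j$ and Haar-random $\psi$, it is shown in \cite{CCHL} that
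\[
\E\prod_{s\le j}d|\ip{u_s}\psi|^2\ge\frac{d^j}{d(d+1)\cdots(d+j-1)}\ge1-\frac{j^2}{2d}.
\]
Let $P_0$ be the law of the record when all devices output $I/d$. Suppose instead that device $i$ has positive visibility, so that each of its copies is a mixture of $\psi\psi^\dagger$ and $I/d$. By the display, every record with $N_i\le\sqrt d/2$ has likelihood ratio at least $7/8$ against $P_0$. The error averaged over $i$ is therefore at least
\[
\frac7{8K}\sum_iP_0\big(\text{output}\ne i,\ N_i\le\sqrt d/2\big)\ge\frac78\Big(1-\frac1K-\frac{2N}{K\sqrt d}\Big)>\frac14.\qedhere
\]
\end{proof}

In the two remaining proofs we condition on the seed, which is allowed by the joint convexity of $\TV$ and $\KL$. The device $k_t$ and the rank-one POVM of round $t$ are then functions of $u_1,\dots,u_{t-1}$.

\subsection{Proof of Lemma \ref{lem:coupling}}\label{app:coupling}

For $N>d/2$, both claims follow from Lemma \ref{lem:known} and Pinsker's inequality. For $m=0$ they are trivial. So assume that $N\le d/2$ and $m\ge1$. Put $\varepsilon_t=\sqrt{\alpha'_{k_t}}-\sqrt{\alpha_{k_t}}$. On every history,
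\begin{equation}\label{eq:eps}
|\alpha_{k_t}-\alpha'_{k_t}|\le2\varepsilon_t,\qquad\sum_{t\le N}\varepsilon_t^2\le B:=m\delta^2/\alpha_1 .
\end{equation}

\paragraph{Step 1: generating the target one coordinate at a time.}
We define subspaces $V_t$ of dimension $t$ that depend only on the outcomes. Start with $V_0=\{0\}$. Write the outcome $u=u_{t+1}$ as a vector in $V_t$ plus $se$, where $s\in[0,1]$ and $e\perp V_t$ is a unit vector. If $s=0$, choose $e$ by a fixed measurable rule. Set $V_{t+1}=V_t\oplus\mathbb Ce$.

Let $v_t$ be the projection of $\psi$ onto $V_t$, and put $r_t=\sqrt{1-|v_t|^2}$ and $d_t=d-t\ge d/2$. We claim that, given $u_1,\dots,u_t$ and $v_t$,
\[
\psi=v_t+r_t\varphi,\qquad\text{with $\varphi$ uniform on the unit sphere of }V_t^\perp .
\]
This holds for $t=0$. Assume it for $t$, and let $k=k_{t+1}$. For a possible outcome $u$, put $z=\sqrt{d_t}\ip e\varphi$ and
\[
y=(y_0,y_1,y_2)=\Big(\sqrt{1-\alpha_k},\ \sqrt{\alpha_kd}\,\ip u{v_t},\ s\,r_t\sqrt{\alpha_kd/d_t}\Big).
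\]
For uniform $\varphi$, we have $\E z=0$, $\E|z|^2=1$ and $\E|z|^4\le2$. The likelihood of $u$ is
\[
1-\alpha_k+\alpha_kd|\ip u\psi|^2=y_0^2+|y_1+y_2z|^2 .
\]
So $u$ has density $p(u)=|y|^2$ with respect to the current POVM measure $\mu$. Given $u$, and writing $\hat y=y/|y|$, the vector $\varphi$ has density
\begin{equation}\label{eq:f}
f(\varphi)=\hat y_0^2+|\hat y_1+\hat y_2z|^2=1+2\operatorname{Re}\big(\overline{\hat y_1}\hat y_2z\big)+\hat y_2^2(|z|^2-1).
\end{equation}
This depends only on $\zeta=\ip e\varphi$. Hence the direction of $\varphi-\zeta e$ is still uniform given $u$ and $\zeta$, which proves the claim. The update is
\begin{equation}\label{eq:update}
v_{t+1}=v_t+r_t\zeta e,\qquad r_{t+1}=r_t\sqrt{1-|\zeta|^2}.
\end{equation}
Thus $P$ can be generated by repeatedly drawing $u$ from $p$, drawing $\varphi$ from $f$, and applying \eqref{eq:update}.

By Cauchy--Schwarz, $f\le1+|z|^2$. So the conditional mean of $|\zeta|^2$ is at most $3/d_t$, and
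\begin{equation}\label{eq:mass}
\E|v_N|^2\le6N/d .
\end{equation}

\paragraph{Step 2: the coupled processes.}
Let primes denote the same objects built from $\alpha'$ and a second pair $(v_t',r_t')$, along the same outcomes. We define two laws $Q,Q'$ for the sequence $(u_t,v_t,v_t')_{t\le N}$. In each round, $u$ is drawn from $p$ under $Q$ and from $p'$ under $Q'$. Then, under both laws, $(\varphi,\varphi')$ is drawn from the same optimal coupling of $f$ and $f'$, and both pairs are updated by \eqref{eq:update}. The coupling can be chosen measurably \cite[Corollary 5.22]{Vil}.

By Step 1, the outcomes have law $P$ under $Q$ and law $P'$ under $Q'$. It therefore suffices to compare $Q$ with $Q'$.

\paragraph{Step 3: the two projections stay close.}
We have $p,p'\ge\kappa^2$ and $0\le y_2,y_2'\le\sqrt2$. We claim that, for every $u$,
\begin{equation}\label{eq:W2}
\max\{p,p'\}\,\mathcal W_2^2(f,f')\le\frac Cd\Big(|y-y'|^2+\min\{p,p'\}\,|y_2-y_2'|^2\Big).
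\end{equation}
By symmetry, suppose that $p\ge p'$. Then
\[
|\hat y-\hat y'|\le\frac{2|y-y'|}{\sqrt p},\qquad \hat y_2\le\sqrt{\frac2{p'}},\qquad|\hat y_2-\hat y_2'|\le\frac{|y_2-y_2'|}{\sqrt p}+\frac{\sqrt2\,|y-y'|}{\sqrt{pp'}} .
\]
Comparing coefficients in \eqref{eq:f} gives
\[
\|f-f'\|_{L^2}\le C\big(|\hat y-\hat y'|\,\hat y_2+|\hat y_2-\hat y_2'|\big)\le C\Big(\frac{|y-y'|}{\sqrt{pp'}}+\frac{|y_2-y_2'|}{\sqrt p}\Big).
\]
Since $f'\ge\kappa^2/p'$, Lemma \ref{lem:transport} yields \eqref{eq:W2}.

Let $D_t=|v_t-v_t'|^2+(r_t-r_t')^2$. By \eqref{eq:povm},
\begin{equation}\label{eq:y1}
\int|y_1-y_1'|^2d\mu=\big|\sqrt{\alpha_k}\,v_t-\sqrt{\alpha_k'}\,v_t'\big|^2\le2D_t+2\varepsilon_{t+1}^2|v_t|^2 .
\end{equation}
For every $u$ we also have $|y_0-y_0'|\le C\varepsilon_{t+1}$ and $|y_2-y_2'|^2\le C(D_t+\varepsilon_{t+1}^2)$. Integrating \eqref{eq:W2} and using $\int p\,d\mu=1$, we get
\[
\int\mathcal W_2^2(f,f')\,p\,d\mu\le\frac Cd(D_t+\varepsilon_{t+1}^2).
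\]
The unit vectors $\xi=(\zeta,\sqrt{1-|\zeta|^2})$ and $\xi'$ satisfy $|\xi-\xi'|\le|\varphi-\varphi'|$, and Euclidean distance is at most geodesic distance. Moreover,
\[
D_{t+1}=|v_t-v_t'|^2+|r_t\xi-r_t'\xi'|^2=D_t+r_tr_t'|\xi-\xi'|^2 .
\]
Hence $\E_QD_{t+1}\le(1+C/d)\,\E_QD_t+(C/d)\,\E_Q\varepsilon_{t+1}^2$. Since $D_0=0$ and $N\le d/2$, it follows from \eqref{eq:eps} that
\begin{equation}\label{eq:D}
\E_QD_t\le CB/d\qquad(t\le N).
\end{equation}

\paragraph{Step 4: the two predictions stay close.}
Let $h_{t+1}=\int(\sqrt p-\sqrt{p'})^2d\mu$. Regroup $p$ as
\[
p=|y_1|^2+(1-s^2)y_0^2+s^2b,\qquad b=1+\alpha_k(r_t^2d/d_t-1)\ge\kappa^2 .
\]
By \eqref{eq:povm}, $\int(1-s^2)\,d\mu=t/d$. The reverse triangle inequality in $\mathbb C^3$ therefore gives
\[
h_{t+1}\le\int|y_1-y_1'|^2d\mu+\frac td(y_0-y_0')^2+(\sqrt b-\sqrt{b'})^2 .
\]
For the last term, write
\[
b-b'=(\alpha_k-\alpha_k')\frac{t-d|v_t|^2}{d_t}+\alpha_k'\frac d{d_t}(r_t^2-r_t'^2).
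\]
The first fraction has absolute value at most $\min\{1,\,2(t/d+|v_t|^2)\}$. Together with \eqref{eq:y1}, this gives
\[
h_{t+1}\le CD_t+C\varepsilon_{t+1}^2\big(t/d+|v_t|^2\big).
\]
Since $|v_t|\le|v_N|$, the bounds \eqref{eq:eps}, \eqref{eq:mass} and \eqref{eq:D} imply
\begin{equation}\label{eq:hell}
\E_Q\sum_{t\le N}h_t\le CBN/d=C\Gamma .
\end{equation}

\paragraph{Step 5: conclusion.}
The coupling steps are identical under $Q$ and $Q'$. By the chain rule, $\KL(Q\|Q')$ is the $Q$-expectation of the sum of $\KL(p\|p')$ over the rounds. We have $p/p'\le d/\kappa^2$, and
\[
x\log x-x+1\le C(1+\log_+x)(\sqrt x-1)^2\qquad(x\ge0).
\]
So round $t$ contributes at most $Ch_t\log d$, and \eqref{eq:hell} gives the relative entropy bound.

For total variation, let $\theta=\Gamma^{2/3}$, and let $T$ be the first round with $\sum_{t\le T}h_t>\theta$, or $\infty$ if there is none. Each $h_t$ is determined before round $t$. We may therefore define a law $Q''$ that draws outcomes from $p'$ before round $T$ and from $p$ from round $T$ on.

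On every history, the product of the one-step Hellinger affinities of $Q$ and $Q''$ is $\prod_{t<T}(1-h_t/2)\ge1-\theta/2$. The affinity of $Q$ and $Q''$ is an average of these products, so $\TV(Q,Q'')\le\sqrt\theta$. For any event $F$, Markov's inequality and \eqref{eq:hell} now give
\[
Q'(F)\ge Q''(F,\,T=\infty)\ge Q(F)-C\Gamma/\theta-\sqrt\theta .
\]
Thus $\TV(Q,Q')\le C\Gamma^{1/3}$. \qed

\subsection{Proof of Lemma \ref{lem:weak}}\label{app:weak}

For small $c_0$, all visibilities are at most $2\alpha_1\le1/2$. Put $\beta_k=\alpha_k/(1-\alpha_k)$, and define $\beta'$ likewise. Then $\beta_k,\beta_k'\le4\alpha_1$ and $\beta_i'-\beta_i\le4\delta$. Write
\[
x_s=d|\ip{u_s}\psi|^2,\qquad Y_s=u_su_s^\dagger-I/d,\qquad G=\sum_{s\le t}u_su_s^\dagger .
\]
After $t$ rounds, the posterior of $\psi$ under $\alpha$ has density proportional to $\prod_{s\le t}(1+\beta_{k_s}x_s)$. Let $\Sigma_t$ be the posterior mean of $\psi\psi^\dagger$, and define $\Sigma_t'$ in the same way from $\beta'$.

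\paragraph{Step 1: good histories.}
Consider the three weight sequences
\[
w_s=1,\qquad w_s=\beta_{k_s}/(4\alpha_1),\qquad w_s=\mathbf 1\{k_s=i\}.
\]
They are predictable and take values in $[0,1]$. They have at most $\nu$ nonzero terms, where $\nu=N,N,m$ respectively. Call a history of length $t$ \emph{good} if, for all three,
\begin{equation}\label{eq:good}
\Big\|\sum_{s\le t}w_sY_s\Big\|\le C_1\big(\sqrt{\ell\nu/d}+\ell\big).
\end{equation}
The universal constant $C_1$ is fixed in Step 4, and $c_0$ is chosen small in terms of it. On a good history,
\begin{equation}\label{eq:HS}
\|G\|\le C(N/d+\ell),\qquad\Big\|\sum_{s\le t}w_sY_s\Big\|_2^2\le C\ell^2\nu .
\end{equation}
For $\nu\ge d$, the second bound follows from $\|\cdot\|_2^2\le d\|\cdot\|^2$. For $\nu<d$, the matrix is the traceless part of $\sum_sw_su_su_s^\dagger$, which has rank at most $\nu$ and norm at most $C\ell$.

\paragraph{Step 2: a surrogate posterior.}
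Fix a good history, and let $A=100\ell$. Choose a smooth nondecreasing function $\chi$ with $\chi(x)=x$ on $[0,A]$ and $\chi(x)\le\min\{x,2A\}$. Define
\[
g(b,x)=\int_0^x\frac{b\,dy}{1+b\chi(y)} .
\]
For $b\ge0$, this function is concave in $x$, and $b-2Ab^2\le\partial_xg\le b$. It is at least $\log(1+bx)$, with equality for $x\le A$.

Let $b\in\mathbb R^K$ lie on the segment from $0$ to $\beta$ or on the segment from $\beta$ to $\beta'$. Let $\pi_b$ have density proportional to $e^F$, where $F=\sum_{s\le t}g(b_{k_s},x_s)$, and put $\Sigma(b)=\E_{\pi_b}\psi\psi^\dagger$.

Along the geodesic through $\psi$ with unit tangent $\varphi$, the second derivative of $x_s$ is $2d(|\ip{u_s}\varphi|^2-|\ip{u_s}\psi|^2)$. By concavity, \eqref{eq:good} and \eqref{eq:HS},
\[
\mathrm{Hess}\,F(\varphi,\varphi)\le4d\Big\|\sum_sb_{k_s}Y_s\Big\|+CdA\alpha_1^2\|G\|\le Cd\sqrt{c_0}\le d/2 .
\]
Since $2d-2\ge d$, Theorem \ref{thm:BE} applies with $\lambda=d/2$. The measure $\pi_b$ is invariant under global phases, so linear functions of $\psi$ have mean zero. Applying the theorem to their real and imaginary parts gives
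\[
\Sigma(b)\preceq4I/d,\qquad\pi_b\Big(\max_sx_s>A\Big)\le4Ne^{-A/8}\le(2dN)^{-11}.
\]
The true posterior is obtained from $\pi_\beta$ by reweighting with a factor that is at most $1$, and equals $1$ when $\max_sx_s\le A$. The two measures are therefore within $(2dN)^{-11}$ in total variation. The same holds for $\beta'$. Hence
\begin{equation}\label{eq:approx}
\|\Sigma_t-\Sigma(\beta)\|_2,\ \|\Sigma_t'-\Sigma(\beta')\|_2\le(2dN)^{-10},\qquad\Sigma_t\preceq5I/d .
\end{equation}

\paragraph{Step 3: dependence on the visibilities.}
Parametrize either segment linearly by $\theta\in[0,1]$. Then $\partial_\theta b_{k_s}=\eta w_s$. On the first segment, $\eta=4\alpha_1$ and $w$ is the second weight sequence. On the second segment, $\eta=\beta_i'-\beta_i$ and $w$ is the third. For Hermitian $X$,
\[
\partial_\theta\Tr(X\Sigma(b))=\eta\operatorname{Cov}_{\pi_b}(\psi^\dagger X\psi,\,S),\qquad S=\sum_sw_s\,\partial_bg(b_{k_s},x_s).
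\]
By Theorem \ref{thm:BE}, $\Var(\psi^\dagger X\psi)\le(8/d)\,\E|X\psi|^2\le32\|X\|_2^2/d^2$.

Next, $\partial_x\partial_bg(b_{k_s},x_s)=(1+b_{k_s}\chi(x_s))^{-2}=1-\omega_s$, where $0\le\omega_s\le C\alpha_1\ell$. Real multiples of $\psi$ do not contribute to a spherical gradient, so
\[
|\nabla S|\le2d\Big|\sum_sw_sY_s\psi\Big|+2d\Big|\sum_sw_s\omega_s\ip{u_s}\psi u_s\Big| .
\]
For any scalars $z_s$, we have $|\sum_sz_su_s|^2\le\|G\|\sum_s|z_s|^2$. Using this, $\Sigma(b)\preceq4I/d$ and \eqref{eq:HS}, we find
\[
\Var S\le\frac2d\,\E|\nabla S|^2\le C\Big\|\sum_sw_sY_s\Big\|_2^2+C\|G\|\alpha_1^2\ell^2\nu\le C\ell^2\nu .
\]
By Cauchy--Schwarz, $\|\partial_\theta\Sigma(b)\|_2\le C\eta\ell\sqrt\nu/d$. Since $\Sigma(0)=I/d$, integration gives
\begin{equation}\label{eq:lip}
\|\Sigma(\beta)-I/d\|_2\le\frac{C\ell\alpha_1\sqrt N}d,\qquad\|\Sigma(\beta)-\Sigma(\beta')\|_2\le\frac{C\ell\delta\sqrt m}d .
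\end{equation}

\paragraph{Step 4: most histories are good.}
Under $P$, the next outcome has density $p(u)=1+\alpha_k(d\,u^\dagger\Sigma_tu-1)$, where $k=k_{t+1}$. After a good history, \eqref{eq:approx} gives $|p-1|\le4\alpha_1\le1$. By \eqref{eq:povm},
\[
\big\|\E[Y_{t+1}\mid u_1,\dots,u_t]\big\|\le4\alpha_1/d,\qquad\E[Y_{t+1}^2\mid u_1,\dots,u_t]\preceq3I/d .
\]
Stop at the first history that is not good. Up to and including that time, each sum in \eqref{eq:good} is a martingale plus a drift. The drift has norm at most $4\alpha_1\nu/d\le4\sqrt{\nu/d}$, and the martingale satisfies Theorem \ref{thm:freedman} with $\sigma^2=3\nu/d$. These constants do not depend on $C_1$. Take $\tau=10\ell$ in that theorem. For a large enough universal $C_1$, the process is then stopped with $P$-probability at most $1/16$.

\paragraph{Step 5: conclusion.}
After a good history, put
\[
X=\alpha_k(\Sigma_t-I/d)-\alpha_k'(\Sigma_t'-I/d)=(\alpha_k-\alpha_k')(\Sigma_t-I/d)+\alpha_k'(\Sigma_t-\Sigma_t').
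\]
The densities of the next outcome under $P$ and $P'$ satisfy $p-p'=d\,u^\dagger Xu$ and $p'\ge1/2$. Therefore
\[
\KL(p\|p')\le2\int(p-p')^2d\mu\le2d^2\int u^\dagger X^2u\,d\mu=2d\|X\|_2^2 .
\]
Sum this over the rounds, at most $m$ of which have $\alpha_k\ne\alpha_k'$. By \eqref{eq:approx} and \eqref{eq:lip}, the relative entropy between the stopped records is at most
\[
C\ell^2\alpha_1^2\delta^2mN/d+C\alpha_1^2\,dN(2dN)^{-20}.
\]
The second term is at most $1/128$ for small $c_0$. By Pinsker's inequality, the stopped records are within $\frac1{16}+C\ell\alpha_1\delta\sqrt{mN/d}$ in total variation. For any event $F$, the difference $P(F)-P'(F)$ is at most this distance plus the $P$-probability of stopping. Step 4 completes the proof. \qed

\end{document}
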